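# The Price of Sharing in Absent Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Absent multiple kernel learning (AMKL) avoids imputation by assuming that one weight vector serves every pattern of observed channels. This paper determines what that assumption costs when channels are absent independently at random. The benchmark is an oracle that knows the data distribution and uses the best classifier of norm at most $B$ for each of the $2^m$ patterns. To match the oracle, a shared weight vector needs $\Theta(B^2)$ times its odds of observing a channel in the worst case. Any constant factor $K>1$ suffices once the weights may be polynomials in the absence indicators. The necessary and sufficient degree is $(2+o(1))\ln B/\ln K$, independently of $m$. We then give an imputation-free algorithm that, for fixed observation rates, matches the oracle with polynomially many incomplete samples and in quasi-polynomial time. Only boundedness of the features is assumed about the data. The guarantees available from existing algorithms are exponential in $m$ or in a power of the inverse margin, or require low rank.

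**Index Terms**—absent data learning, multiple kernel learning, weight sharing, imputation, sample complexity

## 1 Introduction

Multiple kernel learning (MKL) combines several channels of a sample into one classifier [1]. When channels can be absent, each pattern of observed channels defines its own classification problem. Training a classifier for every pattern is accurate in the limit, but it can require exponentially many samples [2].

Liu et al. [3], following Chechik et al. [4], take the opposite approach. They use one weight vector for all patterns and drop the terms of absent channels. In experiments with randomly deleted channels, this outperforms four imputation methods. Their analysis, however, takes the sharing of weights as an assumption. The assumption can fail, because the proper weight of a channel depends on which other channels are present to cancel its noise. It therefore remains to be understood whether direct classification can match imputation, or separate classifiers for all patterns, at a reasonable cost.

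We compare a learner that observes each channel with probability $q$ to a pattern-specific oracle that observes it with a slightly smaller probability $r$. This gap changes the problem exponentially. The contributions are as follows:

- We prove that weights of degree less than $d$ in the absence indicators match the oracle up to an error exponentially small in $d$. This holds for every data distribution and every number of channels.
- We develop two algorithms. K-AMKL solves one convex problem with an explicit kernel. S-AMKL needs only polynomially many samples, and it also handles kernels with interactions between channels. Both run in quasi-polynomial time for fixed $r<q$.
- We prove that the exponential rate is exact. The shared classifier of [3], [4] can remain near chance level unless the gap is quadratic in $B$. Without a gap, degree $\Omega(\sqrt B)$ is necessary.

The closest results are those of Hazan, Livni and Mansour [5] and of Kou, Wang and Meka [6]. The differences are these. (1) The work in [5] also uses weights that are polynomial in the indicators. It allows arbitrary patterns, but it assumes low rank, and its degree is polynomial in a condition number. Our degree is logarithmic in $B$ and needs no rank assumption. (2) The work in [6] shows that learning a margin-$\gamma$ halfspace from independently erased samples, for use on complete inputs, takes $\exp(\Theta_q(\min\{m,\gamma^{-1/2}\}))$ samples. We show that polynomially many suffice whenever the margin survives a slightly higher erasure rate. (3) The learner of [6] can be run on the channels of a test pattern. It needs no gap and its time is polynomial in $m$, but it assumes separability and its cost is exponential in $\gamma^{-1/2}$. Our guarantees also cover non-separable data.

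## 2 Related Work

### 2.1 The Shared Classifier

Let $(x,y)\sim\mathcal D$ with $y\in\{\pm1\}$. Channel $p\in[m]$, where $m\ge2$, has a feature map $\phi_p(x)\in\mathcal H_p$ and a kernel $\kappa_p$. An additional channel $0$ has a constant feature, is always observed, and carries the bias. We write $\phi=(\phi_0,\dots,\phi_m)$ and use either of two normalizations:

- **(N1)** $\|\phi_p(x)\|\le1$ for all $p$, $\|\omega\|=\sum_p\|\omega_p\|$, and $R=\sqrt{m+1}$. This is the MKL setting of [3].
- **(N2)** $\sum_p\|\phi_p(x)\|^2\le1$, $\|\omega\|=\|\omega\|_2$, and $R=1$. This is the setting of [6].

Here $\|\omega\|_2^2=\sum_p\|\omega_p\|^2$. In both cases,

$$\sum_p|\langle\omega_p,\phi_p(x)\rangle|\le\|\omega\|,\qquad \|\omega\|_2\le\|\omega\|,\qquad \|\phi(x)\|_2\le R. \tag{1}$$

A pattern $S\subseteq[m]$ has indicators $s_p=1[p\in S]$, and $s_0=1$. It has *rate* $q$ if it contains each channel independently with probability $q$, independently of $(x,y)$.

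The classifier of [3], [4] has score $\sum_ps_p\langle\omega_p,\phi_p(x)\rangle$. Its sample-based margin divides this score by a positive number depending on $S$, which leaves the predicted label unchanged.

### 2.2 Pattern-specific Classifiers and Imputation

A *rule* assigns to every pattern a weight vector $\omega(S)$, with $\omega_p(S)=0$ whenever $s_p=0$. Let $\ell\ge0$ be a convex, 1-Lipschitz loss, such as the hinge loss. Let $\ell'$ be a fixed choice of subgradient. The risk of a rule at rate $q$ is

$$L_q(\omega)=\mathbb E\,\ell\big(y\langle\omega(S),\phi(x)\rangle\big).$$

Our benchmark is

$$\mathrm{OPT}_r(B)=\min\{L_r(\omega):\ \|\omega(S)\|\le B\text{ for every }S\}. \tag{2}$$

The minimum is attained, by convexity and weak compactness.

This benchmark covers imputation that is affine in the observed features for each pattern. Examples are zero filling, mean filling, Gaussian conditional means, and completion from a fitted subspace. Such a method followed by MKL is a rule. Its risk at rate $r$ is therefore at least $\mathrm{OPT}_r(B)$, where $B$ bounds its effective weights.

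For the squared loss, pairwise moments determine every pattern-specific predictor [7], and shared weights behave like ridge regression [8]. For the hinge loss, marginals of bounded order do not suffice [9]. Pattern-dependent weights have been proposed in [5], [10], [11], [12]. The question is how much dependence on the pattern is needed to reach Eq. (2), and whether it can be learned from incomplete samples.

## 3 Absent MKL with Higher-order Sharing

### 3.1 The Order of Sharing

Every rule can be written as $\omega_p(S)=s_pu_p(S)$, where $u_p$ does not depend on $s_p$. The rule has *order* $d$ if every $u_p$ is a polynomial of degree at most $d-1$ in the indicators, with coefficients in $\mathcal H_p$. Order one is exactly the model of [3].

For $0<r\le q<1$, define

$$\theta=\theta(r,q)=\sqrt{\frac{r(1-q)}{q(1-r)}}. \tag{3}$$

The ratio between the observation odds of the learner and of the oracle is $K=\theta^{-2}$.

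**Theorem 1.** *For every $\mathcal D$, $B>0$ and $d\ge1$, there is a rule $\omega^{(d)}$ of order $d$ such that $\mathbb E\|\omega^{(d)}(S)\|_2^2\le B^2$ at rate $q$, and*

$$L_q(\omega^{(d)})\le\mathrm{OPT}_r(B)+(1+\sqrt d)\,B\,\theta^d. \tag{4}$$

All proofs are in the appendix. The idea here is to average the oracle over random sub-patterns of $S$. Averaging cannot increase a convex loss, and it damps the high-degree dependence on $S$. The averaging operator is the known one-sided noise operator; see [13], and [14] for background. Competing with a slightly perturbed benchmark is in the spirit of smoothed agnostic learning [15].

The experiments in [3] report performance aggregated over missing ratios. For such an aggregate, no gap is needed.

**Corollary 1.** *Take the hinge loss, $B\ge1$ and $d\ge2$. For each $q$, choose $r$ so that $\theta=(Bd^{3/2})^{-1/d}$. The right side of Eq. (4), integrated over $q\in(0,1)$, is at most*

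$$\int_0^1\mathrm{OPT}_q(B)\,dq+\frac{4+\ln(Bd^{3/2})}{2d}.$$

### 3.2 The proposed K-AMKL

Let $\chi_I(S)=\prod_{p\in I}(s_p-q)/\sqrt{q(1-q)}$. Put $q_0=1$ and $q_p=q$ for $p\ge1$. Rules of order $d$ are the linear classifiers of the kernel

$$\kappa\big((S,x),(S',x')\big)=\sum_{p=0}^m\frac{s_ps'_p}{q_p}\,\kappa_p(x,x')\sum_{I\subseteq[m]\setminus\{p\},\ |I|<d}\chi_I(S)\chi_I(S'). \tag{5}$$

The inner sum consists of elementary symmetric polynomials, so Eq. (5) takes $O(m^2d)$ operations. For $d=1$ it is a rescaled zero-filling kernel.

Kernel AMKL (K-AMKL) makes one pass of stochastic subgradient descent with this kernel. It starts at zero and returns the average iterate.

### 3.3 The proposed S-AMKL

The sample bound of K-AMKL will contain a factor $m^{d-1}$. We remove it by letting every sample update the classifier of every pattern.

The obstacle is that the classifier of a pattern $P$ cannot score a sample that lacks some channels of $P$. We therefore score the sample with the classifier of a *surrogate pattern*, which is correlated with $P$ and uses only available channels. Set

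$$\mu=\frac{q+r}2,\qquad\lambda=\frac{q-\mu}{1-\mu}.$$

Split the pattern $S_i$ of training sample $i$ into sets $A_i$ and $C_i$. Each observed channel goes to $A_i$ with probability $\lambda/q$, independently, and to $C_i$ otherwise. Define

$$\Psi_i(P)=(P\cap A_i)\cup C_i\ \subseteq\ S_i. \tag{6}$$

Divide $n=T^2$ training samples into $T$ batches of size $T$. Let $t(i)$ be the batch of sample $i$. The scores are defined recursively by

$$\begin{aligned}
f_t(P,x)&=-\frac\eta T\sum_{i:\,t(i)<t}\alpha_i(P)\sum_{p\in(P\cap A_i)\cup\{0\}}\kappa_p(x_i,x),\\
\alpha_i(P)&=y_i\,\ell'\big(y_if_{t(i)}(\Psi_i(P),x_i)\big).
\end{aligned} \tag{7}$$

Only observed channels enter Eq. (7). The resulting surrogate AMKL (S-AMKL) is given in Algorithm 1.

**Algorithm 1** S-AMKL

1. **Input:** $T^2$ incomplete training samples, a test sample $(S,x)$, $q$, $r$ and $\eta$.
2. **Output:** a decision score.
3. Split each $S_i$ into $A_i$ and $C_i$.
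4. Form $P$ by retaining each channel of $S$ independently with probability $\mu/q$.
5. Evaluate $f_1(P,x),\dots,f_T(P,x)$ by Eq. (7), storing every coefficient $\alpha_i(P')$ when it is first computed.
6. Return $\frac1T\sum_{t=1}^Tf_t(P,x)$.

The recursion has depth up to $T$, but it visits few distinct patterns. Compositions of the maps $\Psi_i$ quickly forget their argument, as in coupling from the past [16].

## 4 Generalization Analysis

Expectations below include the training set and the internal randomness of the algorithm.

**Theorem 2.** *Let $M=\sum_{j<d}\binom mj\le(m+1)^{d-1}$. With $n$ samples and step size $B/(R\sqrt{Mn})$, K-AMKL has expected risk at most*

$$\mathrm{OPT}_r(B)+(1+\sqrt d)B\theta^d+BR\sqrt{M/n}.$$

For fixed $\theta<1$, excess risk $\varepsilon$ therefore takes $m^{O(\log(2B/\varepsilon))}$ samples and time. The second algorithm makes the sample size polynomial.

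**Theorem 3.** *Let $0<r<q<1$ and $0<\varepsilon\le B$. Let $d\ge1$ be the least integer with $(1+\sqrt d)B\,\theta(r,\mu)^d\le\varepsilon/3$. Set*

$$D=B\lambda^{-d/2},\qquad T=\lceil9D^2R^2/\varepsilon^2\rceil,\qquad\eta=D/(R\sqrt T).$$

*For every $\mathcal D$, S-AMKL has expected risk at most $\mathrm{OPT}_r(B)+\varepsilon$. It uses*

$$n=T^2\le R^4(2B/\varepsilon)^{c} \tag{8}$$

*samples, where $c$ depends only on $q$ and $r$. A prediction takes $O(mn^{j+2})$ expected operations and kernel evaluations, where $j=\lceil\ln m/\ln(1/\lambda)\rceil$.*

Under (N2), Eq. (8) does not depend on the number of channels. Suppose that, with probability at least $1-\varepsilon$, a pattern of rate $r$ admits its own separator with margin $\gamma$. Then $\mathrm{OPT}_r(1/\gamma)\le\varepsilon$ for the hinge loss. S-AMKL thus reaches classification error $2\varepsilon$ from $(2/(\gamma\varepsilon))^c$ samples. The same holds on complete test inputs, which can be thinned to rate $\mu$. The exponential lower bound of [6] consequently disappears under this amount of redundancy.

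The oracle need not be additive over channels.

**Corollary 2.** *Let $\phi=(\phi_E)_{E\subseteq[m]}$, where $\phi_E$ depends only on the channels in $E$ and $\sum_E\|\phi_E(x)\|^2\le1$. Allow a rule to use $\phi_E$ when $E\subseteq S$, and measure its weights by $\|\cdot\|_2$. Replace the inner sum in Eq. (7) by $\sum_{E\subseteq P\cap A_i}\langle\phi_E(x_i),\phi_E(x)\rangle$, counted as one kernel evaluation. Then Theorem 3 holds with $R=1$ and with $d$ the least integer satisfying $B(r/\mu)^{d/2}\le\varepsilon/3$.*

This includes bounded dot-product kernels with nonnegative Taylor coefficients, such as polynomial and exponential kernels on the unit ball.

Both algorithms also apply to some dependent mechanisms, with the same benchmark. Suppose that channel $p$ is observed with a known probability $\pi_p\ge q$, which may depend on earlier indicators and earlier observed values. Retaining it with probability $q/\pi_p$ produces a pattern of rate $q$.

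## 5 Lower Bounds

One construction shows that the dependence on $d$ in Theorem 1 is sharp.

**Theorem 4.** *Let $0<r\le q\le1/2$ and $d\ge1$. Put*

$$\beta=\frac q{r(1-q)}=\frac{\theta^{-2}}{1-r},\qquad B=8000(d+1)^2\beta^{d/2}.$$

*There is a distribution on $m_0=m_0(d,r)$ scalar channels satisfying (N1) such that, for the hinge loss, $\mathrm{OPT}_r(B)\le0.01$ and the following hold.*

*(a) Every rule of order $d$, of any norm, has $L_q(\omega)\ge0.9$.*

*(b) If $d=1$, every rule of order one has classification error at least $0.49-q$ at rate $q$.*

*(c) Let $m\ge m_0$. Fix Hilbert-valued maps $\xi_p(S)$, $p\in[m]$, that vanish when $s_p=0$ and satisfy $\mathbb E\|\xi_p(S)\|^2\le1$ at rate $q$. The $m_0$ channels can be placed among $m$ channels, the others being zero, so that every rule $\omega_p(S)=\langle W_p,\xi_p(S)\rangle$ with any bias and $L_q(\omega)\le1/2$ satisfies*

$$\sum_{p=1}^m\|W_p\|^2\ge\frac1{m_0}\Big(\frac m{m_0}\Big)^d.$$

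We draw four conclusions.

- **The exact order.** Let $d^*(B,\theta)$ be the least order that guarantees excess hinge risk at most $1/2$, over all problems under (N1) and all rates with the given $\theta$. For $r\le1/(d+1)$ we have $\beta^{d/2}\le\sqrt e\,\theta^{-d}$. For each fixed $\theta<1$, Theorems 1 and 4 therefore give

$$d^*(B,\theta)=(1+o(1))\frac{\ln B}{\ln(1/\theta)}\qquad(B\to\infty).$$

- **The price of one shared vector.** An odds ratio of $4B^2/\varepsilon^2$ suffices at order one, and a ratio $\Omega(B^2)$ is necessary. Part (b) concerns predicted labels, so no normalization of the margin avoids this.

- **The role of the gap.** Taking $r=q\le1/(d+1)$ gives $d^*(B,1)=\Omega(\sqrt B)$.

- **Other kernels on patterns.** For $m\ge m_0^4$, part (c) requires squared norm at least $m^{d/2}$. In the same normalization, K-AMKL needs squared norm at most $B^2M$. No fixed encoding of the patterns removes the factor $m^{\Theta(\log B)}$ from this norm.

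## 6 Conclusion

This paper determines the cost of sharing weights across absence patterns. One shared vector can require observation odds larger by a factor quadratic in the inverse margin. Sharing of logarithmic order requires only a constant factor. The resulting risk can be reached from polynomially many incomplete samples, without imputation.

Two questions remain open. The running time of S-AMKL is quasi-polynomial, and Theorem 4 does not rule out a polynomial-time algorithm. Also, our oracle sees independent patterns. We do not obtain a guarantee against an oracle with arbitrarily correlated patterns.

## References

[1] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. Jordan, "Learning the kernel matrix with semidefinite programming," *JMLR*, vol. 5, 2004.

[2] A. Ayme, C. Boyer, A. Dieuleveut and E. Scornet, "Near-optimal rate of consistency for linear models with missing values," in *ICML*, 2022.

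[3] X. Liu, L. Wang, X. Zhu, M. Li, E. Zhu, T. Liu, L. Liu, Y. Dou and J. Yin, "Absent multiple kernel learning algorithms," *IEEE TPAMI*, vol. 42, 2020.

[4] G. Chechik, G. Heitz, G. Elidan, P. Abbeel and D. Koller, "Max-margin classification of data with absent features," *JMLR*, vol. 9, 2008.

[5] E. Hazan, R. Livni and Y. Mansour, "Classification with low rank and missing data," in *ICML*, 2015.

[6] Y. Kou, Y. Wang and R. Meka, "Learning with erasures," arXiv:2612.39885.

[7] P.-L. Loh and M. Wainwright, "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Annals of Statistics*, vol. 40, 2012.

[8] A. Ayme, C. Boyer, A. Dieuleveut and E. Scornet, "Naive imputation implicitly regularizes high-dimensional linear models," in *ICML*, 2023.

[9] B. Bullins, E. Hazan and T. Koren, "The limits of learning with missing data," in *NeurIPS*, 2016.

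[10] A. Rostamizadeh, A. Agarwal and P. Bartlett, "Online and batch learning algorithms for data with missing features," arXiv:1104.0729.

[11] M. Le Morvan, J. Josse, T. Moreau, E. Scornet and G. Varoquaux, "NeuMiss networks: Differentiable programming for supervised learning with missing values," in *NeurIPS*, 2020.

[12] D. Bertsimas, A. Delarue and J. Pauphilet, "Adaptive optimization for prediction with missing data," *Machine Learning*, 2025.

[13] N. Lifshitz, "Hypergraph removal lemmas via robust sharp threshold theorems," *Discrete Analysis*, 2020.

[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] G. Chandrasekaran, A. Klivans, V. Kontonis, R. Meka and K. Stavropoulos, "Smoothed analysis for learning concepts with low intrinsic dimension," in *COLT*, 2024.

[16] J. Propp and D. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures & Algorithms*, vol. 9, 1996.

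[17] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM Journal on Optimization*, vol. 27, 2017.

[18] R. Lyons, "Random walks and percolation on trees," *Annals of Probability*, vol. 18, 1990.

[19] M. Bun and J. Thaler, "Approximate degree in classical and quantum computing," *Foundations and Trends in Theoretical Computer Science*, vol. 15, 2022.

[20] K. Ball, "Cube slicing in $\mathbb R^n$," *Proceedings of the AMS*, vol. 97, 1986.

# Appendix

## A Summary

Section B proves the approximation results. Sections C and D analyze the two algorithms. Section E proves the lower bounds.

We use throughout that the functions $\chi_I$, $I\subseteq[m]$, form an orthonormal basis at rate $q$, and likewise at other rates. For a scalar or Hilbert-valued function $F$, we write $\widehat F(I)$ for its coefficients. The functions $F^{<d}$, $F^{=d}$ and $F^{\ge d}$ retain the terms with the indicated values of $|I|$.

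## B Proofs of Theorem 1 and Corollary 1

**Averaging.** Let $\omega^*$ attain $\mathrm{OPT}_r(B)$. Given $S$ of rate $q$, form $S'$ by retaining each of its channels independently with probability $r/q$. Then $S'$ has rate $r$. Since $S'\subseteq S$, the map $\bar\omega(S)=\mathbb E[\omega^*(S')\mid S]$ is a rule. Jensen's inequality gives

$$L_q(\bar\omega)\le\mathrm{OPT}_r(B). \tag{9}$$

Let $\psi_I$ be the basis at rate $r$. Since $\mathbb E[s'_p-r\mid S]=(r/q)(s_p-q)$, conditional independence gives

$$\mathbb E[\psi_I(S')\mid S]=\theta^{|I|}\chi_I(S). \tag{10}$$

**Truncation.** Write $\omega^*_p(S')=s'_pu_p(S')$. Expanding $u_p$ at rate $r$, define

$$\omega_p^{(d)}(S)=\mathbb E\big[s'_p\,u_p^{<d}(S')\mid S\big].$$

For $p\ge1$ this equals $(r/q)s_p\sum_{|I|<d}\theta^{|I|}\widehat u_p(I)\chi_I(S)$. For $p=0$ the factor $r/q$ is absent. Hence $\omega^{(d)}$ has order $d$. Since $s'_p$ is independent of $u_p$ and of $u_p^{<d}$, Jensen's inequality and Parseval's identity give

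$$\mathbb E\|\omega^{(d)}(S)\|_2^2\le\sum_p\mathbb E[s'_p]\,\mathbb E\|u_p^{<d}\|^2\le\mathbb E\|\omega^*(S')\|_2^2\le B^2.$$

**The truncation error.** Fix $x$ and put

$$a_p=\langle u_p,\phi_p(x)\rangle,\qquad F=\sum_{p\ge0}s'_pa_p,\qquad G=\sum_{p\ge0}s'_pa_p^{\ge d}.$$

The scores of $\bar\omega$ and $\omega^{(d)}$ differ by $\mathbb E[G\mid S]$. By Eq. (1), $|F|\le B$ and $\sum_ps'_pa_p^2\le B^2$.

For $p\ge1$, write $s'_p=r+\sigma\psi_{\{p\}}$, where $\sigma^2=r(1-r)$. The function $a_p$ does not depend on $s'_p$, so multiplication by $\psi_{\{p\}}$ raises each of its degrees by exactly one. It follows that

$$G=F^{\ge d}-H,\qquad H=\sigma\sum_{p\ge1}\psi_{\{p\}}\,a_p^{=d-1}.$$

The function $H$ has only terms of degree $d$, with coefficients $\widehat H(J)=\sigma\sum_{p\in J}\widehat a_p(J\setminus\{p\})$. By Cauchy–Schwarz and $\sigma^2\le r$,

$$\mathbb EH^2\le d\,r\sum_{p\ge1}\mathbb Ea_p^2=d\,\mathbb E\sum_{p\ge1}s'_pa_p^2\le dB^2.$$

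Thus $G$ has $L^2$ norm at most $(1+\sqrt d)B$ and has no terms of degree below $d$. By Eq. (10), $\mathbb E[G\mid S]$ has $L^2$ norm at most $(1+\sqrt d)B\theta^d$. This holds for every $x$, and $\ell$ is 1-Lipschitz. Together with Eq. (9), this proves Theorem 1. ∎

For Corollary 1, the log-odds of $q$ and $r$ differ by $2\ln(1/\theta)$. The logistic function has slope at most $1/4$, so

$$q-r\le\Delta:=\frac{\ln(Bd^{3/2})}{2d}.$$

The function $q\mapsto\mathrm{OPT}_q(B)$ is nonincreasing, by Eq. (9), and takes values in $[0,1]$. Lowering its argument by at most $\Delta$ increases its integral by at most $\Delta$. Finally, $(1+\sqrt d)B\theta^d\le2/d$. ∎

## C Proof of Theorem 2

The kernel in Eq. (5) has feature map $\Phi=(s_p\chi_I\phi_p/\sqrt{q_p})_{p,I}$. For each $p$, the functions $s_p\chi_I/\sqrt{q_p}$ with $p\notin I$ are orthonormal. Hence $\mathbb E\|\Phi\|^2\le MR^2$, and the coefficient vector $W^*$ of $\omega^{(d)}$ has norm at most $B$.

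Let $W_i$ be the iterates and $\eta$ the step size. Expanding the squared distance and using convexity gives

$$\mathbb E\|W_{i+1}-W^*\|^2\le\mathbb E\|W_i-W^*\|^2-2\eta\,\mathbb E[L_q(W_i)-L_q(W^*)]+\eta^2MR^2.$$

Summing over $i$ bounds the excess risk of the average iterate over $W^*$ by $B^2/(2\eta n)+\eta MR^2/2=BR\sqrt{M/n}$. Theorem 1 completes the proof. ∎

## D Proofs of Theorem 3 and Corollary 2

**The space of rules.** Give rules the inner product $\langle\omega,\omega'\rangle_\mu=\mathbb E\langle\omega(P),\omega'(P)\rangle$, where $P$ has rate $\mu$. In this section $\chi_I$ denotes the basis at rate $\mu$.

Let $\phi^P$ be $\phi$ with all blocks outside $P\cup\{0\}$ set to zero. Eq. (7) says that $f_t(P,x)=\langle\omega_t(P),\phi(x)\rangle$, where $\omega_1=0$ and

$$\omega_{t+1}=\omega_t-\frac\eta T\sum_{i:\,t(i)=t}G_i,\qquad G_i(P)=\alpha_i(P)\,\phi^{P\cap A_i}(x_i).$$

Define the rule

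$$g_t(P)=\mathbb E_{x,y}\big[y\,\ell'(yf_t(P,x))\,\phi^P(x)\big].$$

Both $G_i$ and $g_t$ have norm at most $R$. By convexity, every rule $\omega$ satisfies

$$L_\mu(\omega_t)-L_\mu(\omega)\le\langle g_t,\omega_t-\omega\rangle_\mu. \tag{11}$$

**The mean update.** Each channel lies in $A_i$ with probability $\lambda$ and in $C_i$ with probability $q-\lambda=(1-\lambda)\mu$. Thus $\Psi_i$ copies each indicator with probability $\lambda$ and otherwise redraws it at rate $\mu$, independently across channels. Consequently $\mathbb E\chi_I(\Psi_i(P))=\lambda^{|I|}\chi_I(P)$.

Condition on the batches before $t=t(i)$. Write $g_{t,p}(P)=1[p\in P]\,h_p(P)$, where $h_p$ does not depend on indicator $p$. The sample $(x_i,y_i)$ is independent of $(A_i,C_i)$. Also, $p\in P\cap A_i$ implies $p\in\Psi_i(P)$. For $p\ge1$, therefore,

$$\begin{aligned}
\mathbb E\,G_{i,p}(P)&=\mathbb E\big[1[p\in P\cap A_i]\,h_p(\Psi_i(P))\big]\\
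&=1[p\in P]\sum_{I\not\ni p}\lambda^{|I|+1}\widehat h_p(I)\chi_I(P).
\end{aligned}$$

For $p=0$, the same calculation gives the multiplier $\lambda^{|I|}$.

Hence $\mathbb EG_i=\mathcal Tg_t$, where $\mathcal T$ is diagonal in the orthogonal decomposition indexed by $(p,I)$. It has finitely many eigenvalues, all in $(0,1]$. On rules of order $d$ they are at least $\lambda^d$.

**The risk.** Put $\|\omega\|_*^2=\langle\omega,\mathcal T^{-1}\omega\rangle_\mu$. Theorem 1, applied to the rates $r<\mu$, gives a rule $\omega^{(d)}$ with

$$L_\mu(\omega^{(d)})\le\mathrm{OPT}_r(B)+\varepsilon/3,\qquad\|\omega^{(d)}\|_*\le D. \tag{12}$$

As in perturbed iterate analysis [17], introduce an auxiliary sequence. Let $\tilde\omega_1=0$ and $\tilde\omega_{t+1}=\tilde\omega_t-\eta\mathcal Tg_t$, where $g_t$ is still evaluated at $\omega_t$. Since $\|\mathcal Tg_t\|_*^2=\langle g_t,\mathcal Tg_t\rangle_\mu\le R^2$,

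$$\|\tilde\omega_{t+1}-\omega^{(d)}\|_*^2\le\|\tilde\omega_t-\omega^{(d)}\|_*^2-2\eta\langle g_t,\tilde\omega_t-\omega^{(d)}\rangle_\mu+\eta^2R^2.$$

Summing gives

$$\frac1T\sum_{t=1}^T\langle g_t,\tilde\omega_t-\omega^{(d)}\rangle_\mu\le\frac{D^2}{2\eta T}+\frac{\eta R^2}2=\frac{DR}{\sqrt T}. \tag{13}$$

The difference $\tilde\omega_t-\omega_t$ is $\eta/T$ times a sum of at most $T^2$ martingale differences $G_i-\mathcal Tg_{t(i)}$. Each has second moment at most $R^2$. Hence $\mathbb E\|\omega_t-\tilde\omega_t\|_\mu^2\le\eta^2R^2$, and

$$\mathbb E\langle g_t,\omega_t-\tilde\omega_t\rangle_\mu\le\eta R^2=\frac{DR}{\sqrt T}. \tag{14}$$

The thinned test pattern has rate $\mu$. By convexity and Eqs. (11)–(14), the expected risk is at most

$$\mathrm{OPT}_r(B)+\varepsilon/3+2DR/\sqrt T\le\mathrm{OPT}_r(B)+\varepsilon.$$

Since $d=O_{q,r}(\ln(2B/\varepsilon))$, Eq. (8) follows.

**The running time.** Each recursive call moves to an earlier batch. Every pattern visited therefore has the form $\Psi_{i_1}\circ\dots\circ\Psi_{i_k}(P)$ with distinct indices. Those with $k<j$ number at most $n^j$.

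For $k\ge j$, the map $\Psi_{i_1}\circ\dots\circ\Psi_{i_j}$ depends on its argument only through the channels in $A=A_{i_1}\cap\dots\cap A_{i_j}$. It therefore takes at most $2^{|A|}$ values. By the choice of $j$,

$$\mathbb E\,2^{|A|}=(1+\lambda^j)^m\le e.$$

Summing over the at most $n^j$ index tuples, the expected number of visited patterns is at most $(1+e)n^j$. Each pattern has at most $n$ stored coefficients. Each coefficient costs $O(nm)$ operations, including lookups in a trie. This proves Theorem 3. ∎

For Corollary 2, decompose rules orthogonally into components $1[E\subseteq P]\chi_I(P)$ in block $E$, with $I\cap E=\varnothing$. The calculation of the mean update now gives the eigenvalue $\lambda^{|E|+|I|}$.

Average the oracle from rate $r$ to rate $\mu$ as in Eq. (9). By Eq. (10), this multiplies the squared norm of component $(E,I)$ by

$$(r/\mu)^{|E|}\,\theta(r,\mu)^{2|I|}\le(r/\mu)^{|E|+|I|}.$$

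Discarding the components with $|E|+|I|>d$ changes the rule by at most $B(r/\mu)^{d/2}$ in $\|\cdot\|_\mu$. It changes the risk by no more than that. The remaining rule satisfies Eq. (12), and the rest of the proof is unchanged. ∎

## E Proof of Theorem 4

The construction combines critical percolation on a tree [18] with a dual witness, as used in lower bounds on approximate degree [19].

**The distribution.** Put $h=d+1$, $N=100h$ and $\gamma=h/B$. Take a tree of depth $h$ with root $o$ and

$$n_k=N\,2^{\lceil k\log_2(1/r)\rceil}\in[Nr^{-k},2Nr^{-k})$$

vertices at depth $k$, for $1\le k\le h$. Vertices of equal depth have equally many children. The channels are the $m_0$ edges.

Let $V$ be the set of vertices at depths $1,\dots,d$. Let $y$ be a uniform sign. Independently, let $z_v$, $v\in V$, be independent and uniform on $[-\frac12,\frac12]$. Set $z_o=\gamma$, and $z_v=0$ at the leaves. The edge $e$ from a parent $v$ to a child $v'$ has the feature

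$$\phi_e=y(z_v-z_{v'})\in[-1,1].$$

**The oracle.** The features along a root-to-leaf path sum to $y\gamma$. If such a path is observed, weights $1/\gamma$ on its edges give zero hinge loss and have norm $B$. Otherwise the zero vector gives loss one.

Let $X$ count the fully observed root-to-leaf paths at rate $r$. Two independent uniform leaves share their first $k$ edges with probability $1/n_k$. Hence

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+\sum_{k=1}^h\frac{r^{-k}}{n_k}\le1.01.$$

Chebyshev's inequality gives $\Pr(X=0)\le0.01$. Thus $\mathrm{OPT}_r(B)\le0.01$.

**The loss on one pattern.** Fix any rule and any pattern. For $v\in V\cup\{o\}$, let $\delta_v$ be the total weight on the edges to the children of $v$, minus the weight on the edge from its parent, if there is one. Write $\delta=(\delta_v)_{v\in V}$. Then

$$y\langle\omega,\phi\rangle=y\omega_0\phi_0+\gamma\delta_o+Z,\qquad Z=\sum_{v\in V}\delta_vz_v. \tag{15}$$

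The variable $Z$ is symmetric, with $\mathbb EZ^2=\|\delta\|_2^2/12$ and $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge\|\delta\|_2/6$.

The hinge loss satisfies $\ell(u)\ge\nu(1-u)$ for every $\nu\in[0,1]$. Choosing $\nu=0.95-0.05\,\mathrm{sign}(Z)$ yields

$$\mathbb E_{y,z}\,\ell\ge0.95(1-\gamma\delta_o)+\|\delta\|_2/120. \tag{16}$$

**The dual witness.** From now on $S$ has rate $q$. Let $[o,v]$ be the set of edges on the path to $v$. Define

$$\Pi_v(S)=\prod_{e\in[o,v]}\frac{s_e-q}{1-q},\qquad\Gamma=40Nd\beta^d,\qquad\zeta(S)=1\Big[\sum_{v\in V}\Pi_v(S)^2\le\Gamma\Big].$$

We have

$$\mathbb E\sum_{v\in V}\Pi_v^2=\sum_{k=1}^dn_k\Big(\frac q{1-q}\Big)^k\le2Nd\beta^d.$$

Markov's inequality gives $\mathbb E\zeta\ge0.95$. Since $q\le1/2$, adding edges to $S$ cannot decrease any $|\Pi_v|$. Hence $\zeta$ is nonincreasing.

For $v\in V\cup\{o\}$, put

$$\Lambda_v(S)=\zeta(S\cup[o,v])\,\Pi_v(S).$$

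These functions have three properties.

1. We have $\Lambda_o=\zeta$ and $|\Lambda_v|\le1$. Monotonicity of $\zeta$ gives $\sum_{v\in V}\Lambda_v^2\le\Gamma\zeta$.
2. If an observed edge joins $v$ to a child $v'\in V$, then $\Lambda_v=\Lambda_{v'}$.
3. For $e\in[o,v]$, the function $\Lambda_v$ depends on $s_e$ only through the factor $s_e-q$. Thus $\widehat\Lambda_v(J)=0$ unless $J\supseteq[o,v]$.

Absent edges have weight zero. By property 2, all edges except the leaf edges therefore cancel in the following sum:

$$\zeta\delta_o+\sum_{v\in V}\Lambda_v\delta_v=\sum_{\text{leaf edges }e}\Lambda_{v(e)}\,\omega_e=:\Xi.$$

Here $v(e)$ is the parent endpoint of $e$, which has depth $d$. By property 1, $\zeta\delta_o\le\Xi+\zeta\sqrt\Gamma\,\|\delta\|_2$. Moreover, $\gamma\sqrt\Gamma\le\sqrt{4000}/8000<1/120$.

Multiply Eq. (16) by $\zeta$ and average over $S$. Since $\ell\ge0$ and $0.95^2>0.9$, every rule satisfies

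$$L_q(\omega)\ge0.9-\gamma\,|\mathbb E\,\Xi|. \tag{17}$$

**Part (a).** For a rule of order $d$, each monomial of $\omega_e$ involves at most $d-1$ edges other than $e$. If $e$ is a leaf edge, the monomial misses one of the $d$ edges of $[o,v(e)]$. Property 3 gives $\mathbb E\,\Xi=0$, and Eq. (17) proves the claim.

**Part (b).** Now $d=1$. Let $s_v$ and $a_v$ be the indicator and the shared weight of the edge from $o$ to $v$. Then $\delta_o=\sum_vs_va_v$ and $\delta_v=Y_v-s_va_v$, where $Y_v$ depends only on the leaf edges.

Condition on the leaf edges, and let $U=\{v:|Y_v|\ge|a_v|/2\}$. We have $|\delta_v|\ge|a_v|/2$ when $v\in U$ and $s_v=0$, and also when $v\notin U$ and $s_v=1$. By Markov's inequality, with probability at least $1-2q$,

$$\sum_{v\in U}s_va_v^2\le\sum_{v\in U}(1-s_v)a_v^2.$$

On this event, $\|\delta\|_2^2\ge\frac14\sum_vs_va_v^2$. Hence $|\delta_o|\le2\sqrt k\,\|\delta\|_2$, where $k=\sum_vs_v$.

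Fix a pattern in this event. If $\delta=0$, then $\delta_o=0$, the score is constant, and the error is $1/2$. Otherwise, we use Ball's theorem [20] that every hyperplane section of the unit cube has volume at most $\sqrt2$. It bounds the density of $Z$ by $\sqrt2/\|\delta\|_2$. The variable $y\omega_0\phi_0+Z$ is symmetric and obeys the same density bound. By Eq. (15), the conditional error is at least $\frac12-2\gamma\sqrt{2k}$.

Finally, $\mathbb Ek=qn_1\le400\beta$ and $\gamma=1/(16000\sqrt\beta)$. The error is therefore at least

$$\tfrac12-q-2\gamma\sqrt{800\beta}\ge0.49-q.$$

**Part (c).** Place the edges by a uniformly random injection $\iota$ into $[m]$. Eq. (17) remains valid, since its derivation allows the rule to depend on additional indicators.

Fix a leaf edge $e$ and condition on $\iota(e)=p$. Put $b_e=\mathbb E_S[\Lambda_{v(e)}\xi_p]$. By properties 1 and 3 and Cauchy–Schwarz,

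$$\|b_e\|^2\le\sum_{J\subseteq\operatorname{im}\iota,\ |J\setminus\{p\}|\ge d}\|\widehat\xi_p(J)\|^2.$$

A fixed $J$ with $|J\setminus\{p\}|\ge d$ lies in $\operatorname{im}\iota$ with probability at most $(m_0/m)^d$. Parseval's identity then gives $\mathbb E_\iota\|b_e\|^2\le(m_0/m)^d$. Some placement therefore has $\sum_e\|b_e\|^2\le m_0(m_0/m)^d$.

For that placement, suppose $L_q(\omega)\le1/2$. Eq. (17) gives $|\mathbb E\,\Xi|\ge0.4/\gamma\ge1$. Since $\mathbb E\,\Xi=\sum_e\langle W_{\iota(e)},b_e\rangle$, Cauchy–Schwarz yields

$$1\le\Big(\sum_p\|W_p\|^2\Big)\,m_0\Big(\frac{m_0}m\Big)^d.$$

This completes the proof of Theorem 4. ∎
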